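# The Marginal Likelihood of Tensor Regression Measures a Fractional Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor regression has a Gaussian process counterpart, and the log-determinant in its marginal likelihood is commonly read as a smooth stand-in for rank. We ask which rank it measures. For a multi-linear Gaussian process with a super-diagonal core and fitted factors, we prove that the penalty on a tensor $\mathcal W$ after $N$ observations is $\rho(\mathcal W)\log N+O_P(1)$. Here $\rho$ is a new rational invariant lying between border rank and rank. It is not within a constant factor of either, and every rational fractional part occurs among three-mode tensors. An additive model has $\rho=5/2$, and the sum of all interactions of order $k\ge2$ among sufficiently many variables has $\rho=2k+1-1/k$. For these models we determine the growth of the fitted kernel's eigenvalues. We also find the exact rate at which their $r$-term approximations must diverge.

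## 1 Introduction

Many prediction problems have coefficients indexed by several factors, such as features, locations and tasks. Tensor regression arranges these coefficients in an array and constrains its rank (Zhou et al., 2013). Gaussian processes (GP) express similar structure through a kernel, and fit the kernel by maximizing the marginal likelihood, or *evidence*.

Yu, Li and Liu (2017) connect the two through the multi-linear Gaussian process (MLGP). In its weight-space description, a super-diagonal Gaussian core is multiplied by factor matrices, which become kernel hyper-parameters. They argue that the log-determinant in the evidence then serves as a surrogate for the rank of the coefficient tensor.

This leaves a natural question: *which rank does the evidence measure?* A super-diagonal core suggests the CP rank. Tolerance to noise suggests the border rank. In this paper we show that the answer is a third quantity, which we call the *evidence rank*. The GP can drop a component by letting the others grow and nearly cancel. This growth is also charged at order $\log N$, and the best compromise generally has a fractional price. We compute that price exactly for basic interaction models, and show that it decides whether the fitted kernel must diverge.

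Note that these fractions have a different origin from those of singular learning theory (Watanabe, 2009). There one integrates over all parameters, and the exponent reflects singularities of the parametrization. Here the factors are optimized, and the exponent reflects their escape to infinity.

## 2 Tensor Regression and Its Evidence Rank

### 2.1 Low-Rank Tensor Regression

We identify tensors in $\mathbb R^{T_1}\otimes\cdots\otimes\mathbb R^{T_M}$ with vectors. A tensor is *simple* if it has the form $u_1\otimes\cdots\otimes u_M$. The rank of $\mathcal W$ is the least number of simple tensors that sum to it. The border rank $\underline{\operatorname{rank}}\,\mathcal W$ is the least $r$ such that $\mathcal W$ is a limit of tensors of rank at most $r$. All tensors are real.

We observe
$$y=\Phi\mathcal W+e\in\mathbb R^N,\qquad e\sim\mathcal N(0,D),$$
where $\mathcal W\ne0$ is fixed and $D$ is known. For constants $c_1,c_2>0$, we assume
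$$c_1NI\preceq A:=\Phi^\top D^{-1}\Phi\preceq c_2NI. \tag{1}$$
In multi-task learning, this holds when each task has a fixed noise variance, a fixed share of the data and non-degenerate features.

Our running example is the *interaction tensor* $\mathcal E_{k,M}\in(\mathbb R^2)^{\otimes M}$. Its entries are indexed by $\{0,1\}^M$. They equal one at indices with exactly $k$ ones, and zero elsewhere. With features $\phi(x)=\bigotimes_m(1,x_m)$, its regression function is
$$\langle \mathcal E_{k,M},\phi(x)\rangle=\sum_{m_1<\dots<m_k}x_{m_1}\cdots x_{m_k}.$$
The case $k=1$ is an additive model.

### 2.2 Multi-linear Gaussian Processes

Let $U_m\in\mathbb R^{T_m\times R}$ be factor matrices, and let $\mathcal S$ be super-diagonal with independent standard normal entries. The tensor $\mathcal S\times_1U_1\cdots\times_MU_M$ has covariance $VV^\top$, where the $i$th column of $V$ is the tensor product of the $i$th columns of the $U_m$. The kernel matrix is
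$$K=\Phi VV^\top\Phi^\top.$$
We leave the factors unconstrained, so $V$ ranges over all matrices with $R$ simple columns. Yu et al. also write a Kronecker-product kernel, which corresponds to a full Gaussian core. Our results concern the super-diagonal core.

Let $\mathcal Y=A^{-1}\Phi^\top D^{-1}y$ be the least squares estimate. Up to a term independent of $V$, minus twice the log evidence is
$$F_N(V)=\log\det(I+V^\top AV)+\min_c\left\{\|c\|^2+(\mathcal Y-Vc)^\top A(\mathcal Y-Vc)\right\}.$$
The first term equals $\log\det(K+D)-\log\det D$. Since $F_N$ is continuous and coercive, it has a minimizer. Let $\hat V$ be any minimizer, $\hat K$ its kernel matrix, and $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ the eigenvalues of $\hat V\hat V^\top$.

### 2.3 Connection Between the Two Models

For $\sigma>0$, put
$$\|\mathcal W\|_{V,\sigma}^2=\mathcal W^\top(VV^\top+\sigma^2I)^{-1}\mathcal W=\min_c\left\{\|c\|^2+\sigma^{-2}\|\mathcal W-Vc\|^2\right\},$$
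$$G(\sigma)=\min\left\{\det(I+\sigma^{-2}VV^\top):\ \|\mathcal W\|_{V,\sigma}\le1\right\}.$$
Here $V$ may have any number of simple columns. By Carathéodory's theorem a bounded number suffices, so $G$ is semialgebraic. Hence $G(\sigma)\asymp\sigma^{-2\rho}$ as $\sigma\to0$, for a rational $\rho\ge0$. We call $\rho=\rho(\mathcal W)$ the **evidence rank** of $\mathcal W$.

**Theorem 2.1.** *Assume (1) and fix $R\ge\operatorname{rank}\mathcal W$.*

*(a) Both $\min_VF_N(V)$ and $\log\det(\hat K+D)-\log\det D$ equal $\rho(\mathcal W)\log N+O_P(1)$.*

*(b) We have $\underline{\operatorname{rank}}\,\mathcal W\le\rho(\mathcal W)\le\operatorname{rank}\mathcal W$. The first inequality is strict whenever rank and border rank differ.*

*(c) If $\rho(\mathcal W)<\operatorname{rank}\mathcal W$, then $\hat\lambda_1\to\infty$ in probability. Otherwise, a fixed $V$ is within $O_P(1)$ of minimizing $F_N$.*

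*Proof outline.* Near-optimal kernels can be chosen along algebraic curves, on which every singular value behaves like a power of $\sigma=N^{-1/2}$. Column pivoting turns a kernel with $r$ large eigenvalues into an approximation by $r$ simple tensors. Appendices A.1 and A.2 give the proof.

### 2.4 Theoretical Analysis

For matrices, Theorem 2.1(b) gives the usual rank. With three modes, there is no restriction on the denominator of $\rho$.

**Theorem 2.2.** *For every rational $q\in(0,1)$, there is a three-mode tensor, with one mode of size three, such that $\rho(\mathcal W)=\underline{\operatorname{rank}}\,\mathcal W+q$. Moreover, $\rho(\mathcal E_{1,M})=5/2$ for every $M\ge3$.*

*Proof outline.* We construct a space of matrices having a prescribed order of contact with the rank-one matrices. See Appendix A.3.

Our main result solves the interaction models. We write $X_N\asymp_Pa_N$ when both $X_N/a_N$ and its reciprocal are $O_P(1)$.

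**Theorem 2.3.** *Let $k\ge1$, $M\ge8k^2+2k$ and $h=\max(k,2)$. Then*
$$\rho(\mathcal E_{k,M})=\begin{cases}5/2,&k=1,\\ 2k+1-1/k,&k\ge2.\end{cases}$$
*In the setting of Theorem 2.1, the fitted eigenvalues satisfy*
$$\hat\lambda_j\asymp_PN^{(k+1-j)/h}\quad(j\le k+h-1),\qquad \hat\lambda_j=O_P(1/N)\quad(j\ge k+h).$$

*Proof outline.* Finite difference formulas for the $k$th derivative give the upper bound. Conversely, Tverberg's theorem converts an arbitrary decomposition, with different factors in every mode, into a finite difference formula of no greater cost. We then optimize over all such formulas, allowing their nodes to shrink at different rates. See Appendices A.4 and A.5.

The same argument gives the exact trade-off between accuracy, number of terms and size of terms.

**Corollary 2.4.** *Let $r\ge k+1\ge2$ and $M\ge(r+2k-1)(r+1)+1$. As $\sigma\to0$,*
$$\min\Big\{\max_i\|v_i\|:\ v_i\text{ simple},\ \Big\|\mathcal E_{k,M}-\sum_{i=1}^rv_i\Big\|\le\sigma\Big\}\asymp\sigma^{-k/(r-k+1)}.$$

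The tensor $\mathcal E_{1,M}$ has rank $M$ (Chen et al., 2010), so $\operatorname{rank}/\rho$ is unbounded. In all the examples so far, $\rho$ is less than twice the border rank. No such bound holds in general.

**Theorem 2.5.** *For every $n\ge1$, there is a nonzero tensor with $\rho(\mathcal W)\ge\frac{\sqrt n}{11}\,\underline{\operatorname{rank}}\,\mathcal W$.*

*Proof outline.* We use the tensor associated with a product of $n$ Laplacians. A formula with few nodes must place many of them very close to the origin, which forces many large eigenvalues. See Appendix A.6.

### 2.5 Relation to Other Methods

The log-determinant is a standard heuristic for matrix rank (Fazel et al., 2003). Our model is sparse Bayesian learning (Tipping, 2001) over the dictionary of all simple tensors. For finite dictionaries, the noiseless evidence selects a sparsest representation (Wipf and Rao, 2004), and there are analogous results for matrix rank (Xin and Wipf, 2015). Our theorems determine what replaces these integer counts for tensors.

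De Silva and Lim (2008) showed that terms must diverge when a tensor is approximated arbitrarily well below its rank. They also used difference quotients to construct examples. Hackbusch (2022) proved a divergence rate of at least $\sigma^{-1/2}$ for two terms. The preprint *Precision Complexity of Algebraic Computation* (2026, Section S6.2) gives the rate $\sigma^{-1/3}$ for three-term approximations of $\mathcal E_{1,4}$. Corollary 2.4 recovers both exponents and covers every pair $(k,r)$, given enough modes. We know of no earlier sharp exponent for $k\ge2$.

Sadiq and Viswanath (2014) proved that a real finite difference formula, with its nodes scaled by a common step size, gains at most one extra order of accuracy. Lemma A.5 is a version of their observation for unequal scales. Eigenvalues separated by successive powers of a small parameter are familiar from flat limits of kernels (Barthelmé et al., 2023). The quotient by a linear form in Appendix A.6 is inspired by the Waring rank argument of Carlini et al. (2012).

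## 3 Examples

### 3.1 An Additive Model

Take the function $x_1+x_2+x_3$ and $A=NI$. Its exact three-term decomposition costs $3\log N+O_P(1)$.

Now use only the two components $v_\pm=(2\epsilon)^{-1}(1,\pm\epsilon)^{\otimes3}$. Their difference approximates $\mathcal E_{1,3}$ with error $\epsilon^2$. The nonzero eigenvalues of $VV^\top$ are $(1+3\epsilon^4)/(2\epsilon^2)$ and $(3+\epsilon^4)/2$. At $\epsilon=N^{-1/4}$, the misfit is $O_P(1)$ and the log-determinant is $\frac52\log N+O(1)$. By Theorem 2.2, no kernel improves this coefficient.

### 3.2 Higher Interactions

For $M\ge2k$, the border rank of $\mathcal E_{k,M}$ is $k+1$, as shown by a balanced unfolding and a difference quotient. Its rank is at least $M-k+1$ (Chen et al., 2010). For large $M$, Theorem 2.3 gives the following values.

| $k$ | Border rank | Eigenvalues above order $1/N$ | Evidence rank | Order of $\hat\lambda_1$ |
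|---|---|---|---|---|
| 1 | 2 | 2 | 5/2 | $N^{1/2}$ |
| 2 | 3 | 3 | 9/2 | $N$ |
| 3 | 4 | 5 | 20/3 | $N$ |
| 4 | 5 | 7 | 35/4 | $N$ |

From $k=3$ onward, even the number of retained directions differs from both classical ranks. At $k=3$, the four-, five- and six-point formulas of Appendix A.5 cost $7$, $20/3$ and $27/4$, so the evidence keeps five directions.

## 4 Discussion and Conclusion

The evidence does penalize a rank, but it charges for cancellation as well as for the number of components. It therefore does not prevent degeneracy. Whenever $\rho<\operatorname{rank}$, the fitted prior variance diverges as data accumulate, although the true tensor is fixed.

Our results concern global maximizers, fixed dimensions and designs satisfying (1). We have not optimized the number of modes in Theorem 2.3. Theorem 2.5 uses many modes, and we do not know whether $\rho/\underline{\operatorname{rank}}$ is unbounded for three.

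## A Supplementary: Proofs

### A.1 Paths and Their Costs

Let $\mathbb F$ be the field of germs at $0^+$ of real semialgebraic functions of $\sigma$. We use three standard facts (Basu et al., 2006): $\mathbb F$ is real closed, its elements have Puiseux expansions, and nonempty semialgebraic families admit semialgebraic selections.

Write $\nu(f)=b$ if $|f|\asymp\sigma^b$, with $\nu(0)=\infty$. For a vector, use its norm. Let $\mathcal O=\{f:\nu(f)\ge0\}$ be the ring of bounded germs.

The *exponents* $b_1\le b_2\le\cdots$ of a matrix over $\mathbb F$ are the valuations of its singular values. Its *cost* is $\sum_j(1-b_j)_+$, so that
$$\det(I+\sigma^{-2}VV^\top)\asymp\sigma^{-2\operatorname{cost}(V)}.$$
Standard singular value inequalities give the following rules.

- Taking a submatrix, or multiplying by a bounded matrix, cannot lower any $b_j$.
- Adding $O(\sigma)$ does not change $\min(b_j,1)$.
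- The sum $b_1+\dots+b_j$ is the least valuation of a $j\times j$ minor.

A *path* for $\mathcal W$ is a matrix $V$ over $\mathbb F$ with simple columns such that $\mathcal W=Vc+O(\sigma)$ for a bounded $c$. Equivalently, $\|\mathcal W\|_{V,\sigma}=O(1)$.

**Lemma A.1 (pruning).** *Let $V$ be a matrix over $\mathbb F$, let $\alpha>0$ be rational, and let $r=\#\{j:b_j<\alpha\}$. Some $r$ columns of $V$ form a matrix $V'$ with exponents $b_1,\dots,b_r$, such that $V=V'C+O(\sigma^\alpha)$ for a bounded $C$.*

*Proof.* After reordering columns, Gram–Schmidt with column pivoting gives $V=Q\operatorname{diag}(d_j)U$. Here $Q$ has orthonormal columns, $d_1\ge d_2\ge\dots>0$, and $U$ is upper trapezoidal with unit diagonal and entries bounded by one. The leading square blocks of $U$ have bounded inverses, so $\nu(d_j)=b_j$.

Take the first $r$ columns as $V'$. Let $C$ be the inverse of the leading $r\times r$ block of $U$, multiplied by the first $r$ rows of $U$. The remainder is zero or $O(d_{r+1})$. ∎

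**Lemma A.2.** *The least cost of a path is $\rho=\rho(\mathcal W)$. For an optimal path, with $r=\#\{j:b_j<1\}$,*
$$\underline{\operatorname{rank}}\,\mathcal W\le r\le\rho,\qquad \rho\ge\underline{\operatorname{rank}}\,\mathcal W+\sum_j(-b_j)_+. \tag{2}$$
*If an optimal path has $b_1\ge0$, then $\operatorname{rank}\mathcal W\le\rho$.*

*Proof.* Since $G\ge1$, we have $\log G(\sigma)\ge\rho\log\sigma^{-2}-C$ for all $\sigma>0$. Given a real $V$, put $t=\max(1,\|\mathcal W\|_{V,\sigma})$. Then $tV$ is feasible for $G(t\sigma)$, and so
$$\log\det(I+\sigma^{-2}VV^\top)\ge\rho\log\sigma^{-2}-2\rho\log t-C. \tag{3}$$
Thus every path costs at least $\rho$. A semialgebraic selection of minimizers for $G$ attains this cost.

Prune at a level $\alpha\le1$ below every positive exponent. This approximates $\mathcal W$ to within $O(\sigma^\alpha)$, so $\#\{j:b_j\le0\}\ge\underline{\operatorname{rank}}\,\mathcal W$. This proves all of (2) except $r\le\rho$.

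Put $B=\sum_{j\le r}b_j$, so that $\rho=r-B$. Prune at $\alpha$ slightly below one, and take $\sigma^\alpha$ as the new parameter. The resulting path costs $r-B/\alpha$, which must be at least $r-B$. Hence $B\le0$ and $r\le\rho$.

Finally, if $b_1\ge0$, pruning at level one gives a bounded path with $r$ columns. Its limit gives an exact decomposition with at most $r$ terms. ∎

### A.2 Proof of Theorem 2.1

An exact decomposition gives a constant path, so $\rho\le\operatorname{rank}\mathcal W$. If $\rho=\underline{\operatorname{rank}}\,\mathcal W$, then (2) forces $b_1\ge0$, and so $\operatorname{rank}\mathcal W\le\rho$. Together with (2), this proves (b).

Put $\sigma=N^{-1/2}$, $Z=\|\mathcal Y-\mathcal W\|/\sigma$ and $\Gamma(V)=\log\det(I+\sigma^{-2}VV^\top)$. By (1), $Z=O_P(1)$, and $\Gamma(V)$ differs from the first term of $F_N(V)$ by a uniformly bounded amount. The triangle inequality gives constants $c,C>0$ such that, for every $V$,
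$$\Gamma(V)+c(\|\mathcal W\|_{V,\sigma}-Z)_+^2-C\le F_N(V)\le\Gamma(V)+C(\|\mathcal W\|_{V,\sigma}+Z)^2+C.$$

A pruned optimal path has at most $\rho\le R$ columns. Using it gives $\min F_N\le\rho\log N+O_P(1)$. In the lower bound, the quadratic term dominates the term $2\rho\log t$ in (3). Therefore
$$\|\mathcal W\|_{\hat V,\sigma}=O_P(1),\qquad\Gamma(\hat V)=\rho\log N+O_P(1).$$
This proves (a).

For large $C$, it follows that with probability arbitrarily close to one, every minimizer lies in
$$\left\{V:\ \|\mathcal W\|_{V,\sigma}\le C,\ \det(I+\sigma^{-2}VV^\top)\le C\sigma^{-2\rho}\right\}.$$
These sets form a semialgebraic family of compact sets, and every semialgebraic selection from it is an optimal path. We can select the matrix that maximizes, or minimizes, any given singular value. Consequently, *bounds on an exponent that hold for all optimal paths transfer to $\hat V$ in probability.*

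If $\rho<\operatorname{rank}\mathcal W$, every optimal path has $b_1<0$ by Lemma A.2, so $\hat\lambda_1\to\infty$. Otherwise a constant path is optimal. This proves (c). ∎

### A.3 Proof of Theorem 2.2

**Lemma A.3.** *Let $\mathcal W\in\mathbb R^r\otimes\mathbb R^{T_2}\otimes\mathbb R^{T_3}$ have $r$ independent slices spanning a space $L$. Let $L_0\subset L$ have codimension $a$, where $1\le a<m$. Suppose that all unit rank-one matrices $p$ satisfy*
$$\operatorname{dist}(p,L_0)^m\le C\operatorname{dist}(p,L). \tag{4}$$
*Then $\rho(\mathcal W)\ge r+a/m$.*

*Proof.* The unfolding $\mathcal W_{(1)}$ has rank $r$, so the border rank is at least $r$. We may assume $\rho<r+1$. By (2), a pruned optimal path then has exactly $r$ columns. Write them as $x_i\otimes p_i$, with $\|p_i\|=1$. Thus
$$\mathcal W_{(1)}=X\operatorname{diag}(c)P+O(\sigma),$$
where $X$ has columns $x_i$ and $P$ has rows $p_i$.

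The product on the right has rank $r$, so its row space is that of $P$. This row space is within $O(\sigma)$ of $L$. By (4), every $p_i$ is within $O(\sigma^{1/m})$ of $L_0$.

Let $\Pi$ project orthogonally onto $L\cap L_0^\perp$. Then $\mathcal W_{(1)}\Pi$ is a constant matrix of rank $a$, while $P\Pi=O(\sigma^{1/m})$. Hence $b_a(X)\le-1/m$.

Choose a real functional $\ell$ that is nonzero on the limit of every $p_i$. Contracting with it sends $V$ to $X\operatorname{diag}(\ell(p_i))$. Therefore $b_a(V)\le-1/m$, and (2) finishes the proof. ∎

**The additive model.** Section 3.1 works for every $M$ and gives $\rho\le5/2$. Contracting additional modes with $e_0$ cannot raise the cost, so it suffices to prove the lower bound for $M=3$.

Here $L=\operatorname{span}(e_0e_0^\top,\ e_0e_1^\top+e_1e_0^\top)$. Take $L_0=\mathbb Re_0e_0^\top$. If a unit rank-one $p$ is within $\delta$ of $L$, then $p_{11}$ and $p_{01}-p_{10}$ are $O(\delta)$. The identity $p_{01}p_{10}=p_{00}p_{11}$ gives (4) with $m=2$. Thus $\rho\ge5/2$.

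**Arbitrary fractions.** Write $q=a/m$ with $m$ even. Consider the forms
$$f=z_2\prod_{j=1}^{m-1}(z_2-jz_0),\qquad g=\prod_{i=1}^m(z_1-iz_2).$$
Their common projective zeros are $e_0$ and the points $(1,ij,j)$, for $1\le i\le m$ and $1\le j<m$.

Pair forms of degree $m$ with symmetric tensors by $\langle\psi,u^{\otimes m}\rangle=\psi(u)$. Let $H\subset\operatorname{Sym}^m\mathbb R^3$ be the annihilator of $f$ and $g$. Let $H_0\subset H$ be spanned by the powers $u^{\otimes m}$ of their common zeros.

We claim that $H_0$ has codimension one in $H$. Suppose $\psi$ vanishes at all common zeros. On the line $z_2=z_0$, it is a multiple of $g$. Subtract that multiple and divide by $z_2-z_0$. The quotient has degree $m-1$ and has $m$ zeros on each remaining line $z_2=jz_0$, so it is divisible by their equations. What remains is a linear form vanishing at $e_0$. Hence the annihilator of $H_0$ has basis $f,\ g,\ z_1f/z_2$, which proves the claim.

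Regard $L=H\otimes\mathbb R^a$ and $L_0=H_0\otimes\mathbb R^a$ as spaces of $3\times 3^{m-1}a$ matrices. Let the slices of $\mathcal W$ be a basis of $L$, and put $r=\dim L$.

To verify (4), let $p=u\otimes U$ have unit factors and lie within a small distance $\delta$ of $L$. Projection onto $u^\perp$ in the first slot kills $p$. By approximate symmetry, the same projection in any of the other $m-1$ slots has norm at most $2\delta$. Thus $p=u^{\otimes m}\otimes\omega+O(\delta)$ with $\|\omega\|\asymp1$, and so $|f(u)|+|g(u)|=O(\delta)$.

At common zeros other than $e_0$, the two curves meet transversally. Near $e_0$, in the chart $z_0=1$, we have $|z_2|=O(|f|)$ and $|z_1|^m=O(|f|+|g|)$. By compactness, $u$ is within $O(\delta^{1/m})$ of a common zero. This proves (4).

For the upper bound, let $\epsilon=\sigma^{1/m}$ and $u_\pm=(1,\pm\epsilon,0)$. Then $f(u_\pm)=0$ and $g(u_\pm)=\sigma$. Both
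$$B_1=\tfrac12(u_+^{\otimes m}+u_-^{\otimes m}),\qquad B_2=\tfrac1{2\epsilon}(u_+^{\otimes m}-u_-^{\otimes m})$$
are therefore within $O(\sigma)$ of $H$. The first tends to $e_0^{\otimes m}$. The limit of the second lies outside $H_0$, because it pairs nontrivially with $z_1f/z_2$. Add powers $B_3,B_4,\dots$ of other common zeros so that the limits form a basis of $H$. Then
$$\mathcal W=\sum_{i,l}x_{il}\otimes B_i\otimes e_l+O(\sigma)$$
with bounded vectors $x_{il}$.

For each $l$, rewrite the first two terms as the two simple tensors $\frac12(x_{1l}\pm x_{2l}/\epsilon)\otimes u_\pm^{\otimes m}\otimes e_l$. They have size $O(1/\epsilon)$ and bounded sum. The resulting path has $r$ columns. At most $a$ of its exponents are negative, and each is at least $-1/m$. So the border rank is $r$, and $\rho=r+a/m$. ∎

### A.4 From Paths to Finite Differences

Let $\Lambda$ be a linear functional on $\mathbb R[z_1,\dots,z_d]$. It defines a tensor $\mathcal W_\Lambda\in(\mathbb R^{d+1})^{\otimes M}$, viewed as a multilinear form on affine functions:
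$$\mathcal W_\Lambda(\ell_1,\dots,\ell_M)=\Lambda(\ell_1\cdots\ell_M).$$
If $d=1$ and $\Lambda$ extracts the coefficient of $z^k$, this is $\mathcal E_{k,M}$.

A *stencil of degree $p$* consists of nodes $\zeta_i\in\mathbb F^d$ and weights $w_i\in\mathbb F$ such that
$$\Lambda(g)=\sum_iw_ig(\zeta_i)+O(\sigma)\qquad\text{for all }g\in\mathcal O[z],\ \deg g\le p. \tag{5}$$
Its matrix $S$ has entries $w_i\mu(\zeta_i)$, with rows indexed by the monomials $\mu$ of degree at most $p$. We say that $S$ is *dominated* by $V$ if $\min(b_j(S),1)\ge\min(b_j(V),1)$ for every $j$. This implies $\operatorname{cost}(S)\le\operatorname{cost}(V)$.

**Lemma A.4.** *If $M\ge(p-1)(dr+1)+1$, every path for $\mathcal W_\Lambda$ with $r$ columns dominates a stencil of degree $p$ with $r$ nodes.*

*Proof.* Absorb the bounded coefficients $c_i$ into the columns. Perturb the factors by a sufficiently high power of $\sigma$ to make their zeroth coordinates nonzero. Then
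$$\mathcal W_\Lambda=\sum_iv_i+O(\sigma),\qquad v_i=w_i\bigotimes_m(1,\zeta_{i,m}).$$

Tverberg's theorem (1966) states that any family of at least $(p-1)(d'+1)+1$ points in $\mathbb R^{d'}$ can be partitioned into $p$ parts whose convex hulls share a point. It holds over $\mathbb F$ by the transfer principle for real closed fields. Apply it to the $M$ points $(\zeta_{1,m},\dots,\zeta_{r,m})\in\mathbb F^{dr}$. We obtain parts $I_1,\dots,I_p$, convex weights $\lambda_m$ on each part, and nodes $\zeta_i$ such that
$$\sum_{m\in I_t}\lambda_m\zeta_{i,m}=\zeta_i\qquad\text{for all }i,t.$$

Write a monomial as $\mu=\ell_1\cdots\ell_p$, where each factor is a variable or $1$. Given a tensor, evaluate it with $\ell_t$ in slot $m_t\in I_t$ and with $1$ in all other slots. Average the results with weights $\prod_t\lambda_{m_t}$. This is a bounded linear functional. It sends $\mathcal W_\Lambda$ to $\Lambda(\mu)$ and $v_i$ to $w_i\mu(\zeta_i)$. This proves both (5) and domination. ∎

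### A.5 Proof of Theorem 2.3 and Corollary 2.4

In this section $d=1$, and $\Lambda(g)$ is the coefficient of $z^k$ in $g$.

**Upper bound.** Fix $t\ge k+1$. Take a monic polynomial $P$ with $t$ distinct real roots $y_i$, translated so that $P^{(k)}(0)=0$. Interpolation gives weights $\omega_i$ such that $\sum_i\omega_ig(y_i)=\Lambda(g)$ for $\deg g<t$. The identity also holds for $P$, hence for all degrees at most $t$.

Put $\epsilon=\sigma^{1/(t-k+1)}$ and
$$v_i=\epsilon^{-k}\omega_i(1,\epsilon y_i)^{\otimes M}. \tag{6}$$
Then $\sum_iv_i=\mathcal E_{k,M}+O(\sigma)$. All rows of $V$ whose indices have $l$ ones coincide and are $O(\epsilon^{l-k})$. Hence $b_j\ge(j-1-k)/(t-k+1)$. Summing over $j\le t$ gives
$$\rho(\mathcal E_{k,M})\le\rho_k:=\min_{t\ge k+1}\frac{t(t+3)}{2(t-k+1)}. \tag{7}$$

With $u=t-k+1\ge2$, the ratio equals
$$k+\frac12+\frac u2+\frac{(k-1)(k+2)}{2u}.$$
Its unique integer minimizer is $u=h$. For $k\ge2$, this follows from $k(k-1)<(k-1)(k+2)<k(k+1)$. Thus $\rho_k$ has the value stated in the theorem, and $2k<\rho_k<2k+1$.

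**Reduction.** Suppose a path has $r$ columns and $M\ge(r+2k-1)(r+1)+1$. Lemma A.4 gives a stencil of degree $r+2k$.

Let $Q=\prod(1-z/\zeta_i)$, over the unbounded nodes. Let $Q^*$ be its inverse modulo $z^{k+1}$, of degree at most $k$. Both lie in $\mathcal O[z]$, and $\Lambda(gQQ^*)=\Lambda(g)$. Multiplying each weight by $(QQ^*)(\zeta_i)$ removes the unbounded nodes. This lowers the degree by at most $k+\deg Q$.

Next prune at level one, absorb the bounded coefficients into the weights, and repeat as necessary. We obtain a dominated stencil on a set $J$ of at most $r$ nodes in $\mathcal O$. Its degree is at least $|J|+k$, and all its $|J|$ exponents are below one. In particular its nodes are distinct. Call such a stencil *reduced*.

**Nodes at unequal scales.** For a set $I$ of nodes, let $P^I=\prod_{i\in I}(z-\zeta_i)$, with coefficients $P^I_l$. If $I$ consists of at least $k+1$ distinct nodes in $\mathcal O$, let $\theta$ be the $(k+1)$st largest of their valuations. It is finite. Define
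$$\xi_i=\min(\nu(\zeta_i),\theta),\qquad s(I)=\sum_{i\in I}\xi_i-(k-1)\theta,\qquad\gamma_i(I)=\nu\big(P_k^{I\setminus i}\big).$$

**Lemma A.5.** *For every $l$, we have $\nu(P_l^I)\ge s(I)+(k-1-l)\theta$. Equality holds for $l=k-1$ or for $l=k$.*

*Proof.* The polynomial $\sigma^{-\sum_i\xi_i}P^I(\sigma^\theta y)$ has bounded coefficients, which gives the inequality. Its limit $\bar P$ has only real roots, has degree at least $k+1$, and vanishes at zero to order at most $k$.

If equality failed at both indices, $\bar P^{(k-1)}$ would have a multiple root at zero. By Rolle's theorem, a multiple root of the derivative of a real-rooted polynomial is a root of that polynomial. Iterating, $\bar P$ would vanish at zero to order at least $k+1$, a contradiction. ∎

Call $i$ *good in $I$* if $\gamma_i(I)\le s(I)-2\xi_i$, and *bad* otherwise.

**Lemma A.6.** *Suppose $i$ is bad in $I$, and write $s=s(I)$.*

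*(a) The set $I\setminus i$ has at least $k+1$ nodes and the same $\theta$. Thus $s(I\setminus i)=s-\xi_i$.*

*(b) We have $\nu(P_k^I)=s-\xi_i$.*

*(c) If $\xi_j<\xi_i$, then $\gamma_j(I)=s-\xi_i-\xi_j$.*

*Proof.* Part (a) can fail only if $\xi_i=\theta$ and exactly $k+1$ nodes have valuation at least $\theta$. In that case, rescaling $P^{I\setminus i}$ with this $\theta$ as above gives a limit of degree exactly $k$. Then $\gamma_i(I)=s-2\theta$, so $i$ is good.

For (b), write $g=P^{I\setminus i}$. Badness gives $\nu(g_k)>s-2\xi_i\ge s(I\setminus i)-\theta$. Lemma A.5 therefore gives $\nu(g_{k-1})=s-\xi_i$. In the identity $P_k^I=g_{k-1}-\zeta_ig_k$, the second term has strictly larger valuation than the first.

For (c), note that $\nu(\zeta_j)=\xi_j$, and use
$$P_k^{I\setminus j}=-\sum_{l\le k}P_l^I\,\zeta_j^{\,l-k-1}.$$
The term $l=k$ has valuation $s-\xi_i-\xi_j$. By Lemma A.5, every other term has valuation at least $s-2\xi_j$, which is larger. ∎

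**Lemma A.7.** *A reduced stencil has a subset $I\subseteq J$ with $|I|\ge k+1$ and $s(I)\ge1$ such that, for every $j\in I$, the number*
$$\eta_j:=\nu\Big(w_j\prod_{l\in I\setminus j}(\zeta_j-\zeta_l)\Big)$$
*satisfies $\eta_j<1$ and $\eta_j\le s(I)-2\xi_j$.*

*Proof.* Applying (5) to $z^{k-l}P^J$ gives $\nu(P_l^J)\ge1$ for $0\le l\le k$. Since $P^J$ is monic, $|J|\ge k+1$. Lemma A.5 then gives $s(J)\ge1$.

The first $|J|$ rows of $S$ form a square matrix $S_0$. Division by $P^J$ expresses every other row as a bounded combination of these. So $S_0$ has the same exponents as $S$, all below one. The coefficient vector of $P^{J\setminus j}$ has norm at least one, and $S_0^\top$ maps it to $w_jP^{J\setminus j}(\zeta_j)e_j$. This image must have valuation below one. By (5),
$$\gamma_j(J)=\nu\big(w_jP^{J\setminus j}(\zeta_j)\big)<1.$$
If every node is good, take $I=J$.

Otherwise, choose among the bad nodes an $i$ with largest $\gamma_i(J)$, and take $I=J\setminus i$. Lemma A.6 gives $s(I)=\nu(P_k^J)\ge1$. Also $\eta_j=\gamma_j(J)-\nu(\zeta_i-\zeta_j)<1$. We check $\eta_j\le s(J)-\xi_i-2\xi_j$ in three cases.

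1. If $\xi_j<\xi_i$, use Lemma A.6(c) and $\nu(\zeta_i-\zeta_j)=\xi_j$.
2. If $\xi_j\ge\xi_i$ and $j$ is good in $J$, use $\nu(\zeta_i-\zeta_j)\ge\xi_i$.
3. Suppose $\xi_j\ge\xi_i$ and $j$ is bad in $J$. The identity
$$P^{J\setminus i}-P^{J\setminus j}=(\zeta_i-\zeta_j)P^{I\setminus j},$$
together with $\gamma_j(J)\le\gamma_i(J)$, gives $\eta_j\le\gamma_j(I)$. It remains to show that $j$ is good in $I$. If it were bad, Lemma A.6(b) would give $\gamma_i(J)=s(I)-\xi_j\le s(J)-2\xi_i$. This contradicts the badness of $i$. ∎

**Lower bound on the cost.** A pruned optimal path $V$ has at most $2k$ columns, by (2) and (7). Since $M\ge8k^2+2k=(4k-1)(2k+1)+1$, the reduction applies.

Take $I$ from Lemma A.7, write $s=s(I)$, and order its nodes so that
$$\theta=\xi_1=\dots=\xi_{k+1}\ge\xi_{k+2}\ge\dots\ge0.$$
The vector $\xi$ is a nonnegative combination of the indicator vectors of $\{1,\dots,t\}$, with $t\ge k+1$. On such an indicator, the linear forms $\sum_j(j+1)\xi_j$ and $s$ take the values $t(t+3)/2$ and $t-k+1$. Hence $\sum_j(j+1)\xi_j\ge\rho_ks$.

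Let $\Delta$ be the Vandermonde determinant of these nodes. Then $\nu(\Delta)\ge\sum_j(j-1)\xi_j$. The minor $\Delta\prod_{j\in I}w_j$ of $S$ has valuation $\sum_j\eta_j-\nu(\Delta)$. Therefore
$$\begin{aligned}
\operatorname{cost}(V)&\ge\sum_{j\in I}(1-\eta_j)+\nu(\Delta)\\
&\ge|I|(1-s)+\sum_j(j+1)\xi_j\\
&\ge\rho_k(1-s)+\rho_ks=\rho_k.
\end{aligned} \tag{8}$$
The last line uses $s\ge1$ and $|I|\le2k<\rho_k$. With (7), this proves $\rho=\rho_k$.

**The fitted eigenvalues.** For an optimal path, equality holds throughout (8). Since $|I|<\rho_k$, this forces $s=1$. Uniqueness of the minimizer in (7) forces $\xi_j=1/h$ for $j\le t:=k+h-1$, and $\xi_j=0$ afterwards. Equality also requires $\eta_j=1-2\xi_j$. Since $\eta_j<1$, no $\xi_j$ is zero, and so $|I|=t$.

Equality in the bound on $\nu(\Delta)$ gives $\nu(\zeta_j-\zeta_l)=1/h$ for all distinct $j,l\in I$. It follows that $\nu(w_j)=-k/h$. The corresponding $t\times t$ block of $S$ is therefore $\operatorname{diag}(\sigma^{(j-1-k)/h})$ times a matrix invertible over $\mathcal O$.

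By domination, $b_j(V)\le(j-1-k)/h$ for $j\le t$. These bounds already account for the entire cost $\rho_k$. So they are equalities, and every further exponent is at least one. This holds for every optimal path, and Appendix A.2 transfers it to $\hat V$. Theorem 2.3 follows. ∎

**Proof of Corollary 2.4.** Formula (6) with $t=r$ gives the upper bound. For the lower bound, select minimizers semialgebraically. They form a path $V$, to which the reduction and Lemma A.7 apply. We have $1\le s(I)\le(r-k+1)\theta$. For a node with $\xi_j=\theta$,
$$\nu(w_j)\le s(I)-2\theta-\sum_{l\in I\setminus j}\xi_l=-k\theta.$$
Domination gives $b_1(V)\le-k\theta\le-k/(r-k+1)$. ∎

### A.6 Proof of Theorem 2.5

Let $q=2n$. Divide $d=nq$ variables into $n$ groups of size $q$, and let $\Delta_a$ be the Laplacian in group $a$. Define
$$\Lambda(g)=(\Delta_1\cdots\Delta_ng)(0).$$

Choose vertices $y_0,\dots,y_q\in\mathbb R^q$ of a regular simplex with $\sum_iy_i=0$ and $\sum_iy_iy_i^\top=2I$. For a polynomial $g$ in $q$ variables, $\epsilon^{-2}\sum_i(g(\epsilon y_i)-g(0))$ tends to its Laplacian at zero. Taking products of these formulas gives, for every $M$,
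$$\underline{\operatorname{rank}}\,\mathcal W_\Lambda\le(q+2)^n\le e\,q^n.$$
As $4e<11$, it suffices to prove $\rho\ge\sqrt n\,q^n/4$ for large $M$.

Suppose this fails. A pruned optimal path then has $r\le\rho<\sqrt n\,q^n/4$ columns. If $M$ is large enough in terms of $n$, Lemma A.4 gives a dominated stencil $S$ with $r$ nodes and degree $2n+(d+1)r+1$. Choose a real linear form $\ell$ such that $\nu(\ell(\zeta_i))=\nu(\zeta_i)$ for every node. A generic choice works.

**Test polynomials.** Let $H$ be the real span of the $q^n$ monomials having degree one in each group. The form $(g,g')\mapsto\Lambda(gg')$ is positive definite on $H$.

For $g\in H$ and a monomial $\mu$, the value $\Lambda(g\ell\mu)$ vanishes unless $\mu$ has degree zero in one group and degree one in all the others. There are $nq^{n-1}=q^n/2$ such monomials. Hence some subspace $H_0\subset H$ of dimension $\delta=q^n/2$ satisfies
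$$\Lambda(g\ell f)=0\qquad\text{for all }g\in H_0\text{ and all polynomials }f. \tag{9}$$

**Removing distant nodes.** Put $\theta=\delta/(2r)$. Call a node *near* if $\nu(\zeta_i)\ge\theta$, and *intermediate* if $0\le\nu(\zeta_i)<\theta$.

For a suitable integer $m$, the germs in $\mathcal O$ that are power series in $\sigma^{1/m}$ form a discrete valuation ring $\mathcal O'$ containing all coordinates of bounded nodes. Normalize module lengths so that $\mathcal O'/(\sigma)$ has length one.

Let $\mathcal R$ be the image of $\mathcal O'[z]$ under evaluation at the intermediate nodes. It is free of rank at most $r$. Each variable satisfies a monic equation of degree at most $r$ on these nodes, so polynomials of degree at most $dr$ span $\mathcal R$. Multiplication by $\ell$ on $\mathcal R$ has its eigenvalues among the values $\ell(\zeta_i)$ at intermediate nodes. The length of $\mathcal R/\ell\mathcal R$ is the valuation of its determinant, and so is at most $r\theta=\delta/2$.

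Apply the Smith normal form to the kernel of $H_0\otimes\mathcal O'\to\mathcal R/\ell\mathcal R$. There are a basis $h_1,\dots,h_\delta$ of $H_0\otimes\mathcal O'$ and numbers $\tau_j\ge0$ such that the $\sigma^{\tau_j}h_j$ span this kernel and $\sum_j\tau_j\le\delta/2$. In particular, at least $\delta/2$ of the $\tau_j$ are below one.

Choose $f_j\in\mathcal O'[z]$, of degree at most $dr$, such that $\sigma^{\tau_j}h_j-\ell f_j$ vanishes at the intermediate nodes. Set
$$g_j=(\sigma^{\tau_j}h_j-\ell f_j)\prod_{i:\,\nu(\zeta_i)<0}\Big(1-\frac{\ell}{\ell(\zeta_i)}\Big).$$
These polynomials have bounded coefficients and vanish at all nodes that are not near. They also satisfy $g_j\equiv\sigma^{\tau_j}h_j\pmod\ell$.

**Counting large singular values.** By (9),
$$B_{jl}:=\Lambda(g_jh_l)=\sigma^{\tau_j}\Lambda(h_jh_l).$$
The matrix $(\Lambda(h_jh_l))$ is invertible over $\mathcal O$, so the exponents of $B$ are the $\tau_j$.

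The products $g_jh_l$ have degree within the range of (5). Therefore $B=CSE+O(\sigma)$, where $C$ is the bounded coefficient matrix of the $g_j$, and $E_{il}$ equals $h_l(\zeta_i)$ for near nodes and zero otherwise. Each $h_l$ is homogeneous of degree $n$, so $E=O(\sigma^{n\theta})$.

It follows that at least $\delta/2$ exponents of $S$ are below $1-n\theta$. Thus
$$\rho\ge\operatorname{cost}(S)\ge\frac{\delta}{2}\,n\theta=\frac{n\delta^2}{4r}\ge\frac{n\delta^2}{4\rho}.$$
This gives $\rho\ge\sqrt n\,\delta/2=\sqrt n\,q^n/4$, a contradiction. ∎
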